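\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mn}[1]{[\![#1]\!]}

\begin{document}

\title{A Model-Free Exact AC Optimal Power Flow Algorithm Using Only Local Voltage Magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local feedback lets distributed energy resources (DERs) operate without a communication network, but existing local controllers only approximate the solution of AC optimal power flow (OPF). We show that the nonconvex AC problem, with losses and voltage limits, can be solved exactly with no communication, no network model and no phasor measurement, provided that every injection node hosts a controller. The key is a reciprocity law for the voltage-magnitude sensitivities of the nonlinear power flow, which are not symmetric. With this law, all nodes probe the grid simultaneously, and each recovers its own phase angle and its own entry of the exact Lagrangian gradient from its own voltmeter. Five readings halve the estimation error, up to probing and measurement errors, regardless of network size. The network may be meshed and unbalanced. Under a loading bound and regularity conditions on the OPF, the resulting algorithm always respects the device limits and converges exponentially to the AC optimum. With drift $\gamma$ and measurement errors of size $\sigma$, its tracking error is $O(\gamma+\sqrt{\sigma})$. We prove a matching worst-case lower bound for all deterministic communication-free controllers.
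\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ptimal} power flow (OPF) selects the cheapest power injections that keep a network within its operating limits. In a distribution grid with many distributed energy resources (DERs), the solution moves within seconds. Such a grid often has no real-time communication, no reliable record of its impedances and no phasor measurement units. A DER sees its own cost, its own load and the magnitude of its own voltage. This paper asks whether that information is enough to follow the solution of the AC problem.

Real-time OPF algorithms close an optimization loop around the physical grid \cite{gan,tang17,dallanese,tang22}. In each step, they multiply the dual variables by the transpose of a voltage sensitivity matrix. This product is the reason they need communication and a model. It can be arranged to use messages between neighbors only \cite{bolognani15,qu}. It can also be replaced by zeroth-order estimates, which need access to a system-wide objective value \cite{he}.

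Purely local controllers omit the product. Their equilibria optimize a surrogate objective \cite{zhou} or solve a game \cite{wang}, and a broad class of them can fail to reach feasible voltages \cite{bolognani19}. Learning the local rules from data narrows the gap \cite{dobbe,yuan}. Our starting point is the work of Liang, Huang and Zhao \cite{liang}, who replace the missing product by a trained function of the local voltage and load. They bound the distance to the solution of the linearized OPF by $O(\gamma+\epsilon)$. Here $\gamma$ is the drift of that solution, and $\epsilon$ is an assumed uniform approximation error of the trained function. Two questions remain: whether $\epsilon$ can be removed, and whether the AC optimum can be reached at all.

Another possibility is to let the grid do the work. Signaling through the plant is an established idea in decentralized control \cite{grover}. In DC microgrids, coordinated training sequences let each converter estimate the parameters of the whole system \cite{powertalk}, a task that grows with the network. Closer to our aim, Dong and Cui \cite{dong} use the symmetry of the \emph{linearized} model to compute locally the gradient of a particular quadratic objective with respect to Volt/VAR gains. They leave economic objectives, hard voltage limits and nonlinear models open. Adjoint networks give circuit and power flow sensitivities when a model is available \cite{director,bandler}, and reciprocal physical systems can measure their own gradients \cite{scellier,hughes}.

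These arguments do not carry over directly to a loaded AC grid. Its sensitivity matrix is not symmetric. Its adjoint network is a different circuit from the physical one, and depends on phase angles that no node observes. In addition, a voltmeter reveals only one real component of a complex response.

\textit{Contributions:} We overcome these three obstacles with local operations whose number does not depend on the network.
\begin{itemize}
\item We derive an exact reciprocity law for AC voltage-magnitude sensitivities. It expresses the voltage phasors and the OPF gradient as fixed points of a map that the grid evaluates in two probes (Theorem~\ref{thm:rec}).
\item We show that every node can measure its phasor and its gradient entry at a geometric rate that is independent of the size and topology of the network (Theorem~\ref{thm:meas}).
\item We give a communication-free, model-free algorithm that converges to the AC optimum. It tracks that optimum within $O(\gamma+\sqrt\sigma)$ under measurement errors of size $\sigma$, with no approximation or linearization term (Theorem~\ref{thm:track}).
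\item We prove that no deterministic communication-free controller has a better worst-case order, even with unlimited memory and a known network (Theorem~\ref{thm:lower}). The same example shows that the error floor of the policies in \cite{liang} cannot be removed.
\end{itemize}

\textit{Outline:} Section~\ref{sec:model} states the problem. Section~\ref{sec:rec} develops the reciprocity law and the measurement scheme. Section~\ref{sec:alg} presents the algorithm and its tracking bound. Section~\ref{sec:limits} gives the lower bound and discusses the hypotheses, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Model and Problem Formulation}
\label{sec:model}

Consider a radial or meshed network of series impedances, fed by a slack bus with fixed voltage. A \emph{node} $i\in\mathcal N=\{1,\dots,N\}$ is a non-slack bus of a single-phase network, or one phase of a non-slack bus of a three-phase network with wye-connected devices. Node $i$ knows its no-load voltage $W_i$. This equals $1$ in the first case, and $1$ or $e^{\pm2\pi\ii/3}$ in the second.

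Node $i$ has a power rating $\omega_i>0$, and the power base is chosen so that $\sum_i\omega_i=1$. Its net injection $s_i=p_i+\ii q_i$ is expressed in units of $\omega_i$, so that $s$ lies in $\mathcal D:=\{s\in\mathbb C^N:\|s\|_\infty\leqslant1\}$. Let $\Omega=\diag(\omega)$ and $Z=Z_{\rm bus}\Omega$, where $Z_{\rm bus}=Z_{\rm bus}^\top$ is the bus impedance matrix. A bar denotes conjugation, and products and quotients of vectors are entrywise. The AC power flow equation is
\begin{equation}\label{eq:pf}
V=W+Z(\bar s/\bar V).
\end{equation}

We use the weighted forms
\[
[x,x']:=\sum_i\omega_ix_ix_i',\qquad \langle x,x'\rangle:=\RE[x,\bar x'],\qquad \|x\|:=\langle x,x\rangle^{1/2}\leqslant\|x\|_\infty .
\]
Gradients refer to $\langle\cdot,\cdot\rangle$. The transpose of a matrix $B$ with respect to $[\cdot,\cdot]$ is $B^\sharp:=\Omega^{-1}B^\top\Omega$. Thus $Z^\sharp=Z$, and $\sharp$ is the ordinary transpose when the ratings are equal. We write $\|\cdot\|_*$ in statements that hold for both $\|\cdot\|$ and $\|\cdot\|_\infty$. The norm $\mn{B}:=\max\{\|B\|_\infty,\|B^\sharp\|_\infty\}$ is submultiplicative, and $\|Bx\|_*\leqslant\mn B\,\|x\|_*$ by Schur's test.

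In time slot $t$, the net injection is $s_i=x_i+d_i^t$. The uncontrollable part $d_i^t$ is measured locally before acting, as in \cite{liang}. The controllable part $x_i\in\mathcal Y_i^t$ has cost $f_i^t(x_i)$. The \emph{local data} of node $i$ are therefore $\mathcal S_i^t:=\mathcal Y_i^t+d_i^t$ and $F_i^t(s_i):=f_i^t(s_i-d_i^t)$.

\begin{assumption}\label{ass:net}
The loading satisfies $\zeta:=\|Z\|_\infty\leqslant5/36$. Each $\mathcal S_i^t$ is a compact convex subset of the unit disc, and contains a disc of radius $r>0$ with center $o_i^t$. Each $F_i^t$ has a $\xi$-Lipschitz gradient on the unit disc.
\end{assumption}

The loading bound is a version of the usual solvability condition $\zeta<1/4$ \cite{cwang}. It gives a unique solution $V(s)$ of \eqref{eq:pf} with $\|V-W\|_\infty\leqslant1/6$ (Lemma~\ref{lem:reg}), a range well beyond normal voltage limits. We work with this solution. Define
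\[
v(s):=\log|V(s)|,\qquad y(s):=1-W/V(s),\qquad \ell(s):=\RE[s,y(s)].
\]
The slack bus injects $-[s,W/V]$, so $\ell$ is the total active loss. Given a loss price $c\geqslant0$ and limits $v^{\min}<v^{\max}$, the problem is
\begin{equation}\label{eq:opf}
\text{(OPF$^t$)}\qquad\min_{s\in\mathcal S^t}\ \sum_i\omega_iF_i^t(s_i)+c\,\ell(s)\qquad\text{s.t.}\quad v^{\min}\leqslant v_i(s)\leqslant v^{\max},\ \forall i\in\mathcal N,
\end{equation}
where $\mathcal S^t=\prod_i\mathcal S_i^t$. We attach one signed multiplier $\mu_i\in\mathbb R$ to the two limits of node $i$, and put
\[
\mathcal L^t(s,\mu):=\sum_i\omega_iF_i^t(s_i)+c\,\ell(s)+\langle\mu,v(s)\rangle,\qquad
g(s,\mu):=\nabla_s\big(c\,\ell(s)+\langle\mu,v(s)\rangle\big).
\]
The $i$th entry of $\nabla_s\mathcal L^t$ is $\nabla F_i^t(s_i)+g_i$. Up to sign, $g_i$ is the loss and voltage component of the nodal price. It depends on the impedances, injections and multipliers of the whole network.

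\begin{definition}\label{def:cf}
After $s^t$ is applied, node $i$ obtains a reading $\hat v_i^t$ with $|\hat v_i^t-v_i(s^t)|\leqslant\sigma$. The errors are otherwise arbitrary. A controller is \emph{communication-free} if each $s_i^t\in\mathcal S_i^t$ is a function of $t$, the local data of node $i$ up to slot $t$, and the readings of node $i$ before slot $t$.
\end{definition}

\section{Measuring the AC Gradient Locally}
\label{sec:rec}

\subsection{A Reciprocity Law for Voltage Magnitudes}

Collect the magnitude sensitivities in the complex matrix
\[
P_{ij}:=\frac{\partial v_i}{\partial p_j}+\ii\,\frac{\partial v_i}{\partial q_j}.
\]
If the nodes perturb their injections in a direction $\pi\in\mathbb C^N$, their voltmeters respond with $\RE(P\bar\pi)$ to first order. The grid thus multiplies by $P$, whereas the gradient of $\langle\mu,v\rangle$ is $P^\sharp\mu$.

In a single-phase network at no load, $P=Z=P^\sharp$. This is the symmetry of the linearized model, and it fails at first order in the load. For example, if $Z$ is real, \eqref{eq:law} below gives $(P-P^\sharp)_{ij}=-2\ii Z_{ij}(\arg V_i-\arg V_j)+O(\|s\|_\infty^2)$.

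To state what replaces this symmetry, let
\[
S:=\diag(s),\qquad G:=\diag(1/V)\,Z\,\diag(1/\bar V),\qquad E:=V/\bar V .
\]
In matrix products, $E$ stands for $\diag(E)$. Since $V=W/(1-y)$, the entry $E_i$ is a known function of $y_i$. We introduce this function together with a second entrywise function:
\begin{equation}\label{eq:local}
E(y):=W^2\,\frac{1-\bar y}{1-y},\qquad
b(s,\mu,y,w):=\overline{E(y)}\,\Big(\mu+c\,s(1-y)-s\,\overline{E(y)}\,\bar w\Big).
\end{equation}
Finally, for $\beta,u\in\mathbb C^N$, define two probe directions and their combined response:
\begin{equation}\label{eq:Pi}
\pi_1:=\bar\beta+su,\qquad \pi_2:=\ii(\bar\beta-su),\qquad
\Pi(\beta,u):=\RE(P\bar\pi_1)+\ii\,\RE(P\bar\pi_2).
\end{equation}
Node $i$ forms its share of both probes from $(\beta_i,u_i,s_i)$, and reads $\Pi_i$ from its own voltage magnitude.

\begin{theorem}\label{thm:rec}
At every solution of \eqref{eq:pf} with a nonsingular power flow Jacobian, and for every $\mu\in\mathbb R^N$, the following hold.

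(a) The sensitivities satisfy
\begin{equation}\label{eq:law}
G=P+\bar PSG,\qquad G^\sharp=EG\bar E .
\end{equation}
Consequently, the matrix $P\bar E(I-S\bar P^\sharp)$ equals its own $\sharp$-transpose.

(b) The equation $w=G\,b(s,\mu,y,w)$ has a unique solution $w=w(s,\mu)$, and
\begin{equation}\label{eq:grad}
g(s,\mu)=c\,\bar y+E(y)\,w .
\end{equation}

(c) We have $\Pi(\beta,u)=P\beta+\bar PSu$, and
\begin{equation}\label{eq:fix}
y=\Pi(\bar s,y),\qquad w=\Pi\big(b(s,\mu,y,w),w\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rec}.
\end{IEEEproof}

The second identity in \eqref{eq:law} is classical network reciprocity. The first is an inverse form of the block symmetries of the power flow Jacobian, which Talkington and Grijalva \cite{talkington} use for centralized phase retrieval from estimated sensitivity matrices. The new point is that the two combine into \eqref{eq:grad} and \eqref{eq:fix}. These equations contain no impedance, no transpose and no angle measurement.

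Each ingredient removes one obstacle. The term $su$ in the probes cancels the reaction of the constant-power devices, which exposes the passive network. The quadrature probe $\pi_2$ turns the unobserved angle response into a magnitude response. Probing with one's own injection, $\beta=\bar s$, reveals one's own phasor. This supplies the rotation $E$ that converts the physical network into its adjoint.

\subsection{The Probing Cycle}

Fix a multiplier bound $M\geqslant1$, and let $\Lambda:=M+6c/5$. We need the following estimates.

\begin{lemma}\label{lem:reg}
Let $\zeta\leqslant5/36$. For $s\in\mathcal D$, equation \eqref{eq:pf} has a unique solution with $\|V-W\|_\infty\leqslant1/6$. It is smooth in $s$ and has a nonsingular Jacobian. For $\|\mu\|_\infty\leqslant M$,
\[
\|y\|_\infty\leqslant\tfrac15,\qquad\mn P\leqslant\tfrac14,\qquad\|w\|_\infty\leqslant\tfrac\Lambda4 .
\]
Let primes denote values at a second such pair $(s',\mu')$. There is an absolute constant $C_0$ with
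\begin{gather*}
\|y-y'\|\leqslant C_0\|s-s'\|,\qquad\mn{P-P'}\leqslant C_0\|s-s'\|_\infty,\\
\max\{\|w-w'\|,\|g-g'\|\}\leqslant\tfrac14\|\mu-\mu'\|+C_0\zeta(c+\zeta M)\|s-s'\| .
\end{gather*}
\end{lemma}

The proof of Lemma~\ref{lem:reg} is given with that of Theorem~\ref{thm:meas} in Appendix~\ref{app:meas}.

The nodes evaluate $\Pi$ by finite differences of amplitude $a>0$ around a base point $\tilde s$, which equals $s$ or is close to it. Writing $\hat v(\cdot)$ for the readings taken at a given injection, set
\[
\hat\Pi(\beta,u):=\frac{\hat v(\tilde s+a\pi_1)-\hat v(\tilde s)}a+\ii\,\frac{\hat v(\tilde s+a\pi_2)-\hat v(\tilde s)}a .
\]
Node $i$ stores estimates with $|\hat y_i|\leqslant1/5$ and $|\hat w_i|\leqslant\Lambda/4$. Let $[\cdot]_\varrho$ denote entrywise projection onto the disc of radius $\varrho$. A \emph{probing cycle} takes one base reading and four probe readings, and performs
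\begin{equation}\label{eq:cycle}
\hat y^+=\big[\hat\Pi(\bar s,\hat y)\big]_{1/5},\qquad
\hat w^+=\big[\hat\Pi\big(b(s,\mu,\hat y^+,\hat w),\hat w\big)\big]_{\Lambda/4}.
\end{equation}
The gradient estimate and the estimation error are
\[
\hat g:=c\,\overline{\hat y}+E(\hat y)\hat w,\qquad
\Delta_*:=\|\hat w-w(s,\mu)\|_*+5\Lambda\|\hat y-y(s)\|_* .
\]

\begin{theorem}\label{thm:meas}
Let $\zeta\leqslant5/36$ and $\|\mu\|_\infty\leqslant M$. Suppose that $s$, $\tilde s$ and the four probed injections lie in $\mathcal D$. Then $\|\hat g-g(s,\mu)\|_*\leqslant\Delta_*$, and the error after the cycle satisfies
\begin{equation}\label{eq:half}
\Delta_*^+\leqslant\tfrac12\Delta_*+C_1\Lambda\big(\Lambda a+\|\tilde s-s\|_\infty+\sigma/a\big),
\end{equation}
where $C_1$ is an absolute constant.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:meas}.
\end{IEEEproof}

In particular, hold $(s,\mu)$ fixed and take $\tilde s=s$. After $5n$ readings, every node knows its voltage phasor and its gradient entry within $O(\Lambda(2^{-n}+\Lambda a+\sigma/a))$. All nodes probe at once and need no identifiers. No entry of $Z$ or $P$ is ever estimated.

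\section{A Communication-Free Real-Time OPF Algorithm}
\label{sec:alg}

\subsection{Algorithm}

Frame $k\geqslant0$ consists of the slots $5k,\dots,5k+4$. Between frames, node $i$ stores $(s_i,\mu_i,\hat y_i,\hat w_i)$, which amounts to seven real numbers. Their initial moduli are at most $1$, $M$, $1/5$ and $\Lambda/4$, respectively. The nodes use a common step size $\alpha$ and common amplitudes $a_k>0$ such that
\[
\delta_k:=(2\Lambda a_k+4\gamma)/r\leqslant1,
\]
where $\gamma$ is the drift bound in Assumption~\ref{ass:opf} below. In slot $t=5k$, every node executes
\begin{subequations}\label{eq:alg}
\begin{align}
s_i&\leftarrow\big[s_i-\alpha\big(\nabla F_i^t(s_i)+\hat g_i\big)\big]_{\mathcal S_i^t},\label{eq:primal}\\
\tilde s_i&\leftarrow(1-\delta_k)s_i+\delta_ko_i^t,\qquad\text{apply $\tilde s_i$ and read $\hat v_i$},\label{eq:base}\\
\mu_i&\leftarrow\Big[\big[\mu_i+\alpha(\hat v_i-v^{\max})\big]_+-\big[\alpha(v^{\min}-\hat v_i)-\mu_i\big]_+\Big]_M,\label{eq:dual}
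\end{align}
\end{subequations}
where $[\cdot]_{\mathcal S_i^t}$ is the projection onto $\mathcal S_i^t$. In the remaining four slots, the node completes the cycle \eqref{eq:cycle} with the new $(s_i,\mu_i)$ and $a=a_k$.

We denote by $s^t$ the net injection actually applied in slot $t$, probes included. The DER output is $x_i^t=s_i^t-d_i^t$, so load changes within a frame do not disturb the probes. Step \eqref{eq:base} reserves the headroom for both purposes. Step \eqref{eq:primal} has the form of the update in \cite{liang}, with the measured $\hat g_i$ in place of the trained function.

\subsection{Tracking Performance}

Let $h(\mu_i):=\max\{v^{\min}\mu_i,v^{\max}\mu_i\}$ for $|\mu_i|\leqslant M$, and $h:=+\infty$ elsewhere. For $z=(s,\mu)$, with $\|z\|^2=\|s\|^2+\|\mu\|^2$, define the KKT residual
\[
T^t(z):=\big(\nabla_s\mathcal L^t(z)+N_{\mathcal S^t}(s),\ -v(s)+\partial h(\mu)\big).
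\]
Here $N_{\mathcal S^t}$ is the normal cone, and $\partial h$ acts entrywise. Every KKT pair of \eqref{eq:opf} with $\|\mu\|_\infty\leqslant M$ satisfies $0\in T^t(z)$.

\begin{assumption}\label{ass:opf}
Each problem \eqref{eq:opf} has a KKT pair $z^{\star,t}=(s^{\star,t},\mu^{\star,t})$ with $\|\mu^{\star,t}\|_\infty\leqslant M$. There are constants $m,\kappa>0$, $\gamma\geqslant0$ and $R\in(0,\infty]$ such that, with
\[
\mathcal B^t:=\{(s,\mu)\in\mathcal S^t\times[-M,M]^N:\ \|s-s^{\star,t}\|\leqslant R,\ \|\mu-\mu^{\star,t}\|\leqslant R\},
\]
the following hold for all $t$.

\textit{C1).} On $\mathcal B^t$, the Lagrangian $\mathcal L^t$ is $m$-strongly convex in $s$.

\textit{C2).} $\|z-z^{\star,t}\|\leqslant\kappa\|\eta\|$ for all $z\in\mathcal B^t$ and $\eta\in T^t(z)$.

\textit{C3).} $\|z^{\star,t+1}-z^{\star,t}\|\leqslant\gamma$, and each $\mathcal S_i^{t+1}$ is within Hausdorff distance $\gamma$ of $\mathcal S_i^t$.
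\end{assumption}

These conditions concern the optimization problem and make no reference to local information. The feasible set of \eqref{eq:opf} need not be convex. Every feasible $s$ satisfies $\langle\mu^{\star,t},v(s)-v(s^{\star,t})\rangle\leqslant0$. Hence \textit{C1)} makes $s^{\star,t}$ a strict local minimizer, and the unique global minimizer if $R=\infty$.

For twice continuously differentiable costs, \textit{C1)} holds near any KKT pair at which the Hessian of the Lagrangian is positive definite. The next lemma gives a global criterion, and derives \textit{C2)} from the usual constraint qualification.

\begin{lemma}\label{lem:suff}
Let Assumption~\ref{ass:net} hold, and let $z^{\star,t}$ be a KKT pair with $\|\mu^{\star,t}\|_\infty\leqslant M$.

(a) If every $F_i^t$ is strongly convex with modulus $m+C_0\zeta(c+\zeta M)$, then \textit{C1)} holds with $R=\infty$.

(b) Suppose that \textit{C1)} holds, the sets $\mathcal S_i^t$ are boxes, and the gradients of the constraints active at $s^{\star,t}$ are linearly independent. Then \textit{C2)} holds. The constant $\kappa$ depends only on $m,\xi,\Lambda$ and on lower bounds for $\min_i\omega_i$, the slacks of the inactive constraints, and the least singular value of the active gradients.
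\end{lemma}

The proof of Lemma~\ref{lem:suff} is in Appendix~\ref{app:track}. By Lemma~\ref{lem:reg}, there is a constant $L=\xi+O(\Lambda)$ such that, on $\mathcal D\times[-M,M]^N$,
\begin{equation}\label{eq:L}
\|\nabla_s\mathcal L^t(z)-\nabla_s\mathcal L^t(z')\|\leqslant L\|z-z'\|,\qquad
\|w-w'\|+5\Lambda\|y-y'\|\leqslant L\|z-z'\| .
\end{equation}
Let $z$ be the stored pair at the start of frame $k$, and let $\Delta$ be the estimation error at that moment in the norm $\|\cdot\|$. Define
\[
\Phi_k:=\big(\|z-z^{\star,5k}\|^2+\Delta^2/L^2\big)^{1/2},\qquad\varepsilon_k:=\gamma+a_k+\sigma/a_k .
\]

\begin{theorem}\label{thm:track}
Let Assumptions~\ref{ass:net} and~\ref{ass:opf} hold, and let $0<\alpha\leqslant m/(4L^2)$. There are constants $\rho\in(0,1)$ and $C$, depending only on $\alpha,m,\kappa,\xi,\Lambda,r$, with the following property. Suppose that $R=\infty$, or that $C(\Phi_0+\sup_k\varepsilon_k)\leqslant R$. Then in every slot $t$ of every frame $k$, the algorithm satisfies $s^t\in\mathcal S^t$ and
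\begin{equation}\label{eq:track}
\|s^t-s^{\star,t}\|\leqslant C\Big(\rho^k\Phi_0+\sum_{j=0}^k\rho^{k-j}\varepsilon_j\Big).
\end{equation}
In particular:

(a) If $\gamma=\sigma=0$ and $a_k$ decays geometrically, then $s^t$ converges exponentially to the AC optimum $s^{\star}$.

(b) If $a_k=\gamma+\sqrt\sigma>0$ for all $k$, then
\[
\limsup_{t\to\infty}\|s^t-s^{\star,t}\|\leqslant\frac{2C}{1-\rho}\,\big(\gamma+\sqrt\sigma\big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:track}.
\end{IEEEproof}

Since $\mn P\leqslant1/4$, the violation of the voltage limits, measured in $\|\cdot\|$, is at most a quarter of the bound \eqref{eq:track}. A single probing cycle per optimization step suffices, so the algorithm has no inner loop.

The network enters the constants only through $m$, $M$ and $\kappa$. These describe the conditioning of the OPF itself, and they may deteriorate on large feeders. There is no further dependence on $N$ or on the network diameter.

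\section{Limits of Local Feedback}
\label{sec:limits}

\subsection{A Matching Lower Bound}

An operator who knows $Z$ and receives all local data can apply $s^{\star,t}$ exactly, whatever the value of $\sigma$. Without communication, information must travel as a deviation from the optimal dispatch, and this deviation must be visible above the measurement error. The following theorem shows that the resulting square root is unavoidable.

\begin{theorem}\label{thm:lower}
There are absolute constants $m,\xi,\kappa,M,r$ and $c_1>0$ with the following property. For every $\gamma\in(0,1]$ and $\sigma\in[0,1/4]$, there is a radial feeder with $N=2$ on which every communication-free controller has
\[
\limsup_{t\to\infty}\|s^t-s^{\star,t}\|\geqslant c_1\big(\gamma+\sqrt\sigma\big)
\]
for some admissible readings and some data that satisfy Assumptions~\ref{ass:net} and~\ref{ass:opf} with these constants, $c=0$ and $R=\infty$. The controller may be designed with knowledge of the feeder, $\gamma$ and $\sigma$.

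Moreover, for every $K\geqslant0$, the same family contains a feeder and two static problems with identical data at node $1$ for which the following holds. Suppose that the steady-state injection of node $1$ is the same $K$-Lipschitz function of $v_1$ in both problems. Then $\|s-s^\star\|_\infty\geqslant1/(40+800K)$ in one of them, even with exact readings.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

For small $\gamma>0$ and $\sigma$, Theorems~\ref{thm:track} and~\ref{thm:lower} identify the minimax tracking error over this problem class as $\Theta(\gamma+\sqrt\sigma)$.

The second statement is in the spirit of \cite{bolognani19}, and it applies to the policies of \cite{liang}. In the notation of that paper, its Theorem~1 requires a voltage gain
\[
L_\vartheta<\frac{1-\sqrt{1-2\alpha m+\alpha^2\xi^2}}{\alpha\|\mathcal A\|_2}\leqslant\frac m{\|\mathcal A\|_2},
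\]
where $\mathcal A$ is the linearized sensitivity matrix. By strong convexity of the costs, each equilibrium injection is then $\|\mathcal A\|_2^{-1}$-Lipschitz in the local squared voltage. On our family of feeders, $\|\mathcal A\|_2$ is bounded below, so $K$ is bounded. These policies therefore have a positive error floor, whatever the size of the neural networks or of the training set. The same proof applies to the linearized plant, for which $P\equiv Z$.

\subsection{Scope of the Hypotheses}

The algorithm needs a common slot clock and a network that settles within a slot. It also needs some active and reactive flexibility at every node that injects or consumes power. Nodes with no injection and no voltage limit can simply be deleted from $Z$.

We do not claim exactness when some constant-power loads have no controller, but their effect on the measurement can be bounded. Let $s_H$ be the vector of such loads, padded with zeros, and suppose that they are constant and have $\mu_i=0$. The probes that these nodes fail to apply have modulus $O(|s_i|)$ in the first update of \eqref{eq:cycle}, and $O(\Lambda|s_i|)$ in the second. Since $P=(I-\bar PS)G$, omitting them adds a term of order $\Lambda\||Z||s_H|\|_\infty$ to \eqref{eq:half}. Here the estimates of those nodes are updated only in the analysis.

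\section{Conclusion}
\label{sec:conc}

A loaded AC network is not reciprocal in its voltage magnitudes, but the defect has an exact form that each node can cancel locally. This lets all nodes measure their phase angles and nodal prices at once, using only their own voltmeters. The resulting algorithm reaches the AC optimum without communication, a model or training, and its tracking error has the optimal order $\gamma+\sqrt\sigma$. The results are theoretical, and an experimental evaluation remains to be done. It is also open whether a number of probes independent of $N$ can give exactness with uncontrolled loads or without a common clock.

\appendices

\section{Proof of Theorem~\ref{thm:rec}}
\label{app:rec}

Let a dot denote the derivative with respect to $s$ in a direction $\pi$, and put $u=\dot V/V$. Differentiating \eqref{eq:pf} and dividing by $V$ gives
\begin{equation}\label{eq:lin}
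u=G(\bar\pi-\bar s\bar u),\qquad \RE u=\dot v=\RE(P\bar\pi).
\end{equation}
Because the Jacobian is nonsingular, the first equation has exactly one solution $u$ for each $\pi$.

\emph{(a)} Given $\beta\in\mathbb C^N$, take $u=G\beta$ and $\pi=\bar\beta+su$. This pair solves the first equation in \eqref{eq:lin}. Hence
\[
\RE(G\beta)=\RE(P\beta+P\bar S\bar u)=\RE\big((P+\bar PSG)\beta\big).
\]
Replacing $\beta$ by $\ii\beta$ shows that the imaginary parts also agree, so $G=P+\bar PSG$. Since $Z^\sharp=Z$,
\[
G^\sharp=\diag(1/\bar V)\,Z\,\diag(1/V)=EG\bar E .
\]
Thus $G\bar E$ is $\sharp$-symmetric. With $Q=I-\bar PS$ we have $P=QG$, so $P\bar EQ^\sharp=Q(G\bar E)Q^\sharp$ is $\sharp$-symmetric as well.

\emph{(b)} Put $\nu=\mu+c\,s(1-y)$ and $\lambda=Ew$. By part (a), the equation $w=Gb$ is equivalent to
\begin{equation}\label{eq:adj}
\lambda=G^\sharp(\nu-s\bar\lambda).
\end{equation}
Let $\lambda$ solve \eqref{eq:adj} for an arbitrary $\nu\in\mathbb C^N$, and let $(\pi,u)$ solve \eqref{eq:lin}. Then
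\begin{equation}\label{eq:pair}
\RE[\lambda,\bar\pi]=\RE[\lambda,\bar\pi-\bar s\bar u]+\RE[\lambda,\bar s\bar u]
=\RE[\nu-s\bar\lambda,u]+\RE[s\bar\lambda,u]=\RE[\nu,u].
\end{equation}
For $\nu=0$ this forces $\lambda=0$, since $\pi$ is arbitrary. The real-linear map $\lambda\mapsto\lambda+G^\sharp S\bar\lambda$ is therefore bijective, and \eqref{eq:adj} has a unique solution.

Next, $\dot y=(1-y)u$. The derivative of $c\,\ell+\langle\mu,v\rangle$ in the direction $\pi$ is therefore
\[
c\RE[\pi,y]+\RE[\mu+c\,s(1-y),u]=\langle c\,\bar y+\lambda,\pi\rangle,
\]
where we used \eqref{eq:pair}. This is \eqref{eq:grad}.

\emph{(c)} From \eqref{eq:Pi},
\begin{align*}
\RE(P\bar\pi_1)&=\RE(P\beta)+\RE(P\bar S\bar u)=\RE(P\beta+\bar PSu),\\
\RE(P\bar\pi_2)&=\operatorname{Im}(P\beta)-\operatorname{Im}(P\bar S\bar u)=\operatorname{Im}(P\beta+\bar PSu).
\end{align*}
This proves the formula for $\Pi$. By part (a), $\Pi(\beta,G\beta)=G\beta$ for every $\beta$. Dividing \eqref{eq:pf} by $V$ gives $y=G\bar s$, and $w=Gb$ by definition. Both equations in \eqref{eq:fix} follow.

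\section{Proofs of Lemma~\ref{lem:reg} and Theorem~\ref{thm:meas}}
\label{app:meas}

In this appendix, $O(\cdot)$ hides absolute constants only. We first record entrywise bounds on the region $|s_i|\leqslant1$, $|\mu_i|\leqslant M$, $|y_i|\leqslant1/5$, $|w_i|\leqslant\Lambda/4$. There, $E(y)=W^2e^{-2\ii\arg(1-y)}$ is $\frac52$-Lipschitz and $E(y)^2$ is $5$-Lipschitz. Also $|\mu+c\,s(1-y)|\leqslant\Lambda$ and $\frac52\Lambda+c+\frac54\Lambda\leqslant5\Lambda$. Hence \eqref{eq:local} gives
\begin{equation}\label{eq:blip}
|b|\leqslant\Lambda+|w|,\qquad
|b-b'|\leqslant|\mu-\mu'|+|w-w'|+5\Lambda|y-y'|+\big(\tfrac65c+|w|\big)|s-s'| .
\end{equation}
The first inequality does not require the bound on $w$.

\emph{Proof of Lemma~\ref{lem:reg}.} We use the contraction argument of \cite{cwang}. On the ball $\|V-W\|_\infty\leqslant1/6$ we have $|1/V_i|\leqslant6/5$. The right-hand side of \eqref{eq:pf} maps this ball into itself, since $\frac65\zeta\leqslant\frac16$. Its Lipschitz constant is at most $\frac{36}{25}\zeta\leqslant\frac15$. This gives existence, uniqueness and a nonsingular Jacobian, and smoothness follows from the implicit function theorem. It also gives $\|y\|_\infty\leqslant\frac15$ and $\mn G\leqslant\frac{36}{25}\zeta\leqslant\frac15$.

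From $P=G-\bar PSG$ we get $\mn P\leqslant\frac15+\frac15\mn P$, so $\mn P\leqslant\frac14$. From $w=Gb$ and \eqref{eq:blip} we get $\|w\|_\infty\leqslant\frac95\zeta\Lambda\leqslant\Lambda/4$.

Subtracting two copies of \eqref{eq:pf} yields
\[
\|V-V'\|_*\leqslant\tfrac65\zeta\|s-s'\|_*+\tfrac15\|V-V'\|_* .
\]
Thus $V$, $1/V$, $y$ and $E$ are $O(\zeta)$-Lipschitz in $s$, in both norms. In particular, $\mn{G-G'}=O(\|s-s'\|_\infty)$. Subtracting two copies of $P=G-\bar PSG$ then gives $\mn{P-P'}\leqslant\frac15\mn{P-P'}+O(\|s-s'\|_\infty)$, which is the bound on $P-P'$.

Finally, write $w=(1/V)\,Z(b/\bar V)$ and vary one factor at a time. By \eqref{eq:blip} and $\|w\|_\infty=O(\zeta\Lambda)$,
\begin{align*}
\|w-w'\|&\leqslant\tfrac{36}{25}\zeta\|b-b'\|+O(\zeta\Lambda)\|V-V'\|\\
&\leqslant\tfrac15\|w-w'\|+\tfrac15\|\mu-\mu'\|+O(\zeta c+\zeta^2\Lambda)\|s-s'\| .
\end{align*}
Since $\zeta^2\Lambda=O(\zeta c+\zeta^2M)$, this is the bound on $w-w'$. The bound on $g-g'$ follows from \eqref{eq:grad}, which gives $\|g-g'\|\leqslant c\|y-y'\|+\|w\|_\infty\|E-E'\|+\|w-w'\|$.

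\emph{Proof of Theorem~\ref{thm:meas}.} Let $e_y=\|\hat y-y\|_*$ and $e_w=\|\hat w-w\|_*$. By \eqref{eq:grad},
\[
\|\hat g-g\|_*\leqslant(c+\tfrac58\Lambda)e_y+e_w\leqslant\Delta_* .
\]
For a probe $\pi$, integrate the derivative of $v$ along the segment from $\tilde s$ to $\tilde s+a\pi$, which lies in $\mathcal D$. Lemma~\ref{lem:reg} gives
\[
\Big\|\frac{\hat v(\tilde s+a\pi)-\hat v(\tilde s)}a-\RE\big(P(s)\bar\pi\big)\Big\|_\infty
\leqslant C_0\|\pi\|_\infty\big(\|\tilde s-s\|_\infty+a\|\pi\|_\infty\big)+\frac{2\sigma}a .
\]
The probes satisfy $\|\pi\|_\infty\leqslant6/5$ in the first update of \eqref{eq:cycle}, and $\|\pi\|_\infty\leqslant3\Lambda/2$ in the second. The respective errors $\|\hat\Pi-\Pi\|_\infty$ are therefore at most
\[
\epsilon_y=O\big(a+\|\tilde s-s\|_\infty+\sigma/a\big),\qquad
\epsilon_w=O\big(\Lambda^2a+\Lambda\|\tilde s-s\|_\infty+\sigma/a\big).
\]
The projections in \eqref{eq:cycle} are nonexpansive and fix $y$ and $w$. Subtract \eqref{eq:fix} from \eqref{eq:cycle}, and use Theorem~\ref{thm:rec}(c), $\mn P\leqslant\frac14$ and \eqref{eq:blip}:
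\[
e_y^+\leqslant\tfrac14e_y+\epsilon_y,\qquad
e_w^+\leqslant\tfrac14\big(e_w+5\Lambda e_y^+\big)+\tfrac14e_w+\epsilon_w .
\]
Hence $\Delta_*^+\leqslant\frac12e_w+\frac5{16}\cdot5\Lambda e_y+7\Lambda\epsilon_y+\epsilon_w$, which implies \eqref{eq:half}.

\section{Proofs of Lemma~\ref{lem:suff} and Theorem~\ref{thm:track}}
\label{app:track}

We drop the index $t$ when it is fixed. We first show that \textit{C1)} implies
\begin{equation}\label{eq:mono}
\langle\eta,z-z^\star\rangle\geqslant m\|s-s^\star\|^2,\qquad\forall z\in\mathcal B,\ \eta\in T(z).
\end{equation}
Add the strong convexity inequality for $\mathcal L(\cdot,\mu)$ at $s$, evaluated at $s^\star$, to the one for $\mathcal L(\cdot,\mu^\star)$ at $s^\star$, evaluated at $s$. This gives
\[
\langle\nabla_s\mathcal L(z)-\nabla_s\mathcal L(z^\star),s-s^\star\rangle-\langle\mu-\mu^\star,v(s)-v(s^\star)\rangle\geqslant m\|s-s^\star\|^2 .
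\]
Now \eqref{eq:mono} follows from $0\in T(z^\star)$ and the monotonicity of $N_{\mathcal S}$ and $\partial h$.

\emph{Proof of Lemma~\ref{lem:suff}.} Part (a) follows from the Lipschitz bound on $g$ in Lemma~\ref{lem:reg}.

For part (b), let $z\in\mathcal B$ and $\eta=(\eta_s,\eta_\mu)\in T(z)$, and put $\epsilon=\|\eta\|+\|s-s^\star\|$. There is a threshold $\epsilon_0>0$, depending only on the slacks and $\min_i\omega_i$, such that $\epsilon\leqslant\epsilon_0$ has two consequences. First, every device limit that is inactive at $s^\star$ is inactive at $s$. Second, at each node whose voltage limits are inactive at $s^\star$, the number $v_i(s)+\eta_{\mu,i}\in\partial h(\mu_i)$ lies strictly between $v^{\min}$ and $v^{\max}$. This forces $\mu_i=0=\mu_i^\star$.

Let $n\in N_{\mathcal S}(s)$ and $n^\star\in N_{\mathcal S}(s^\star)$ be the normal vectors in the inclusions $\eta\in T(z)$ and $0\in T(z^\star)$. Subtracting their first components and using \eqref{eq:L} gives
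\[
\|P(s^\star)^\sharp(\mu-\mu^\star)+n-n^\star\|\leqslant\|\eta\|+L\|s-s^\star\| .
\]
If $\epsilon\leqslant\epsilon_0$, the vector on the left is a combination of the active gradients at $s^\star$. Their linear independence bounds $\|\mu-\mu^\star\|$ by a constant times $\epsilon$. If $\epsilon>\epsilon_0$, then $\|\mu-\mu^\star\|\leqslant2M\epsilon/\epsilon_0$.

In both cases $\|z-z^\star\|\leqslant K_0\epsilon$, with $K_0$ depending only on the stated quantities. By \eqref{eq:mono},
\[
\|z-z^\star\|\leqslant K_0\|\eta\|+K_0\sqrt{\|\eta\|\,\|z-z^\star\|/m}
\leqslant\Big(K_0+\frac{K_0^2}{2m}\Big)\|\eta\|+\tfrac12\|z-z^\star\| .
\]
This proves \textit{C2)} with $\kappa=2K_0+K_0^2/m$.

\emph{Proof of Theorem~\ref{thm:track}.} We combine a descent inequality with an error bound, in the manner of \cite{luo}, and include the estimation error in the Lyapunov function. Here $O(\cdot)$ hides constants that depend only on $\alpha,m,\kappa,\xi,\Lambda,r$.

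\emph{Step 1: Device limits.} By convexity, $\mathcal S_i^{5k}$ contains the disc of radius $\delta_kr=2\Lambda a_k+4\gamma$ around $\tilde s_i$. By \textit{C3)}, the support function of $\mathcal S_i^t$ in any unit direction falls by at most $4\gamma$ during the frame. So $\mathcal S_i^t$ contains the disc of radius $2\Lambda a_k$ around $\tilde s_i$ throughout the frame. The applied perturbations have modulus at most $3\Lambda a_k/2$. Hence $s^t\in\mathcal S^t\subseteq\mathcal D$, and Theorem~\ref{thm:meas} applies.

\emph{Step 2: An ideal step.} Fix a frame $k$ and let $z^\star=z^{\star,5k}$. Let $z=(s,\mu)$ and $A=\Delta/L$ be the values before the frame, and let $z^+=(s^+,\mu^+)$ and $A^+$ be the values after it. Step \eqref{eq:dual} can be written as $\mu^+=\operatorname{prox}_{\alpha h}(\mu+\alpha\hat v)$. Define
\begin{gather*}
\mu^\circ=\operatorname{prox}_{\alpha h}\big(\mu+\alpha v(s^+)\big),\qquad z^\circ=(s^+,\mu^\circ),\qquad D=\|z^\circ-z\|,\\
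\Phi_\circ^2=\|z^\circ-z^\star\|^2+\tfrac14(A+D)^2 .
\end{gather*}
We have $\|\tilde s-s^+\|_\infty\leqslant2\delta_k$, and $a_k\leqslant1$ because $\delta_k\leqslant1$. Therefore
\[
\|z^+-z^\circ\|\leqslant\alpha(\sigma+\delta_k/2)=O(\varepsilon_k).
\]
By \eqref{eq:L}, moving from $z$ to $z^+$ raises the estimation error by at most $L\|z^+-z\|$. Theorem~\ref{thm:meas} then gives $A^+\leqslant\frac12(A+D)+O(\varepsilon_k)$. The optimizer moves by at most $5\gamma$ per frame, so
\begin{equation}\label{eq:pert}
\Phi_{k+1}\leqslant\Phi_\circ+C_2\varepsilon_k,\qquad C_2=O(1).
\end{equation}
The pair $z^\star$ is fixed by the projection and proximal steps when they use exact gradients and voltages. These maps are nonexpansive, and $\|\hat g-g(z)\|\leqslant LA$. Hence $\|z^\circ-z^\star\|\leqslant C_3\Phi_k$ with $C_3=O(1)$. In particular, $z^\circ\in\mathcal B$ whenever $C_3\Phi_k\leqslant R$.

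\emph{Step 3: Contraction.} Suppose that $z^\circ\in\mathcal B$. The optimality conditions of the projection and of the proximal step give
\[
\eta:=\frac{z-z^\circ}\alpha+(e,0)\in T(z^\circ),\qquad
e:=\nabla_s\mathcal L(z^\circ)-\nabla_s\mathcal L(z)+g(z)-\hat g .
\]
Here $\|e\|\leqslant L(D+A)$. By \eqref{eq:mono} and $\alpha\leqslant m/(4L^2)$,
\begin{align*}
\|z-z^\star\|^2-\|z^\circ-z^\star\|^2-D^2&=2\langle z-z^\circ,z^\circ-z^\star\rangle\\
&\geqslant2\alpha\big(m\|s^+-s^\star\|^2-\|e\|\,\|s^+-s^\star\|\big)\\
&\geqslant-\frac{\alpha\|e\|^2}{2m}\geqslant-\tfrac14(D^2+A^2).
\end{align*}
Since $\frac14(A+D)^2\leqslant\frac12(D^2+A^2)$, it follows that
\begin{equation}\label{eq:desc}
\Phi_\circ^2\leqslant\Phi_k^2-\tfrac14(D^2+A^2).
\end{equation}
On the other hand, \textit{C2)} gives $\|z^\circ-z^\star\|\leqslant\kappa(\alpha^{-1}+L)(D+A)$. Thus
\[
\Phi_\circ^2\leqslant K_1(D^2+A^2),\qquad K_1:=2\kappa^2(\alpha^{-1}+L)^2+\tfrac12 .
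\]
Combining this with \eqref{eq:desc} yields $\Phi_\circ\leqslant\rho\,\Phi_k$, where $\rho:=(1+1/(4K_1))^{-1/2}<1$.

\emph{Step 4: Iteration.} Take $C\geqslant C_3\max\{1,C_2/(1-\rho)\}$. We claim that
\[
\Phi_k\leqslant\rho^k\Phi_0+C_2\sum_{j<k}\rho^{k-1-j}\varepsilon_j
\]
for all $k$. If this holds for $k$, the hypothesis on $R$ gives $C_3\Phi_k\leqslant R$. Step~3 and \eqref{eq:pert} then give the claim for $k+1$.

In each slot of frame $k$,
\[
\|s^t-s^{\star,t}\|\leqslant\|s^+-s^\star\|+2\delta_k+\tfrac32\Lambda a_k+4\gamma\leqslant\rho\,\Phi_k+O(\varepsilon_k).
\]
Enlarging $C$ proves \eqref{eq:track}. Part (a) is immediate. In part (b), $\varepsilon_k\leqslant2(\gamma+\sqrt\sigma)$.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\emph{Step 1: The feeders.} For $\tau\in(0,\frac12]$, take the single-phase resistive line from the slack bus through node $1$ to node $2$, with
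\[
\omega_1=\omega_2=\tfrac12,\qquad Z=\zeta_1\begin{bmatrix}\tau&\tau\\ \tau&1\end{bmatrix}.
\]
The constant $\zeta_1\leqslant5/72$ is chosen below. We have $\zeta\leqslant2\zeta_1$, and $Z^2\leqslant2\zeta_1Z$ entrywise.

Iterating $P=G-\bar PSG$ expands $P$ in a convergent series. Its first term has entries $G_{ij}=Z_{ij}(1+O(\zeta_1))$. Its $n$th term is bounded entrywise by $(36/25)^nZ^n\leqslant(36/25)^n(2\zeta_1)^{n-1}Z$. We can therefore fix an absolute constant $\zeta_1$ such that $4C_0\zeta_1\leqslant\frac12$ and
\begin{equation}\label{eq:PZ}
|P_{ij}(s)-Z_{ij}|\leqslant Z_{ij}/10,\qquad\forall s\in\mathcal D,\ \tau\in(0,\tfrac12].
\end{equation}
For real $s$, both $V$ and $P$ are real.

\emph{Step 2: The problems.} Let $\mathcal S_i=\{|p_i|\leqslant\frac12,\ |q_i|\leqslant\frac12\}$, $v^{\min}=-\zeta_1/4$, $v^{\max}=1$, $c=0$ and $M=1/\zeta_1$. For a parameter $\theta\in[0,\frac18]$, set $s_1^\star=\tau\theta$.

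By \eqref{eq:PZ} and $v(0)=0$, the function $v_2(s_1^\star,\cdot)$ is strictly increasing on $[-\frac13,0]$. It is nonnegative at $0$, and at most $\zeta_1(1.1/32-0.3)<v^{\min}$ at $-\frac13$. So there is a unique $s_2^\star\in(-\frac13,0)$ with $v_2(s^\star)=v^{\min}$. It is smooth in $\theta$, and
\begin{equation}\label{eq:flat}
|ds_2^\star/d\theta|=\tau P_{21}/P_{22}\leqslant\tfrac{11}9\tau^2 .
\end{equation}
With $P$ evaluated at $s^\star$, define
\[
\mu^\star=\Big(0,\,-\frac{\tau\theta}{P_{21}}\Big),\qquad
F_1(s_1)=\tfrac12|s_1|^2,\qquad F_2(s_2)=\tfrac12\big|s_2-s_2^\star-P_{22}\mu_2^\star\big|^2 .
\]
Only the cost of node $2$ depends on $\theta$.

Since $g_i=P_{2i}\mu_2^\star$, we have $\nabla_s\mathcal L(z^\star)=0$. Also $-M\leqslant\mu_2^\star\leqslant0$ and $v_1(s^\star)\geqslant-1.1\zeta_1\tau/3\geqslant-\zeta_1/5$. Thus $z^\star(\theta)$ is a KKT pair. Its only active constraint is the lower voltage limit of node $2$, whose gradient is bounded away from zero because $P_{22}\geqslant0.9\zeta_1$. All other slacks are at least $\zeta_1/20$, and $C_0\zeta^2M\leqslant\frac12$.

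By Lemma~\ref{lem:suff}, conditions \textit{C1)} and \textit{C2)} hold with $R=\infty$, $m=\frac12$ and an absolute $\kappa$. Assumption~\ref{ass:net} holds with $\xi=1$ and $r=\frac12$.

\emph{Step 3: Measurement errors.} Let $\sigma>0$ and $\tau=\sqrt\sigma$. Call slot $t$ a \emph{miss} if $\|s^t-s^{\star,t}\|_\infty\geqslant\tau/20$. We show that every finite history ending at $\theta=0$ has a finite admissible continuation that contains a miss.

Compare two continuations. In the first, $\theta$ stays at $0$ and all readings are exact. In the second, $\theta$ rises to $\frac18$ in finitely many steps that obey \textit{C3)}. This is possible because $z^\star(\theta)$ is continuous and $\gamma>0$. In the second continuation, node $2$ has exact readings, and node $1$ is given the readings of the first continuation for as long as they are admissible.

Suppose that node $1$ has seen the same readings before slot $t$, and that neither continuation has a miss at $t$. Then node $1$ applies the same injection in both. By \eqref{eq:flat}, the two injections of node $2$ differ by at most $\tau/10+\tau^2/6\leqslant\tau$. By \eqref{eq:PZ}, the two values of $v_1$ differ by at most $1.1\zeta_1\tau^2\leqslant\sigma$. The copied reading is therefore admissible in slot $t$ as well.

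If no miss occurs, node $1$ thus acts identically in both continuations up to and including the slot in which $\theta=\frac18$. In that slot its two targets differ by $\tau/8>2\cdot\tau/20$, which is a contradiction.

Keep the continuation with the earliest miss, up to that miss. Then return $\theta$ to $0$ in admissible steps with exact readings, and repeat. This produces one admissible sequence with infinitely many misses. Along it,
\[
\limsup_{t\to\infty}\|s^t-s^{\star,t}\|\geqslant\frac{\sqrt\sigma}{20\sqrt2}.
\]

\emph{Step 4: Drift.} Take $\tau=\frac12$, and let $K_2\geqslant8$ be a Lipschitz constant of $\theta\mapsto z^\star(\theta)$. This constant is absolute. After any history ending at $\theta=0$, the next value of $\theta$ may be $0$ or $\gamma/K_2$. Node $1$ acts identically in the two cases, while its targets differ by $\gamma/(2K_2)$. One of the two choices therefore gives $\|s^t-s^{\star,t}\|\geqslant\gamma/(4\sqrt2K_2)$. Return to $\theta=0$ and repeat.

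Choosing the feeder of Step~3 or of Step~4, whichever gives the larger bound, proves the first statement.

\emph{Step 5: Lipschitz policies.} Take $\tau=1/(2+40K)$ and the static problems $\theta=0$ and $\theta=\frac18$. Suppose that neither steady state is a miss. Then the two injections differ by at most $\tau$ at each node. At node $1$ they differ by at least $\tau/8-\tau/10=\tau/40$. By \eqref{eq:PZ}, the two values of $v_1$ differ by at most $2.2\zeta_1\tau^2\leqslant\tau^2$. The Lipschitz property gives $\tau/40\leqslant K\tau^2$, which contradicts the choice of $\tau$. One of the two errors is therefore at least $\tau/20=1/(40+800K)$.

\end{document}
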